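# A DESCENT CONJUGATE GRADIENT METHOD CAN BE ARBITRARILY SLOW IN EVALUATIONS, EVEN ON QUADRATICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Liu [Acta Math. Vietnam., 2012, 37:161-169] proved the global convergence of a family of conjugate gradient methods, with parameters $u_1,u_2$, whose line search tests descent instead of sufficient descent. We ask whether their theorem can be given a rate when the cost is counted in evaluations, and obtain two main results. (1) On strongly convex functions with Lipschitz gradient the iterates always converge linearly, but a rate in evaluations exists if and only if $u_1=0$. (2) If $u_1>0$, $u_1+u_2=1$, and the line search parameters satisfy $\mu<1/2$ and $2\rho(1-\mu)\le1$, then no such rate exists even for quadratics in two variables with condition number arbitrarily close to 1. The second result covers the Polak-Ribière-Polyak formula and the parameters tested by Sun and Liu.

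*Mathematics Subject Classification.* 90C30, 90C60, 65K05.

*Key words and phrases.* Conjugate gradient method, descent direction, evaluation complexity, lower bound.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ have gradient $g$, and write $g_k=g(x_k)$. A conjugate gradient method for minimizing $f$ takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.1}$$

We study the choice

$$\beta_{k+1}=\frac{g_{k+1}^\top(g_{k+1}-g_k)}{u_1\|g_k\|^2-u_2g_k^\top d_k},\qquad u_1,u_2\ge0,\quad u:=u_1+u_2>0. \tag{1.2}$$

It gives the Polak-Ribière-Polyak (PRP) method for $(u_1,u_2)=(1,0)$ and the Liu-Storey method for $(u_1,u_2)=(0,1)$.

Grippo and Lucidi [3] made the PRP method globally convergent by backtracking until the next direction has sufficient descent, that is, until

$$g_{k+1}^\top d_{k+1}\le-\sigma\|g_{k+1}\|^2 \tag{1.3}$$

for a fixed $\sigma\in(0,1)$. Shi and Guo [2] used this device for (1.2) with $u=1$. Sun and Liu [1] allowed any $u>0$, removed an estimate of the Lipschitz constant $L$ from the trial step, and weakened (1.3) to $g_{k+1}^\top d_{k+1}<0$, with the aim of reducing the computational load. They proved $\liminf\|g_k\|=0$, assuming $Lc<1$ when $u_1=0$, where $c$ scales the trial step. Dai et al. [4] had earlier shown that sufficient descent can be removed from convergence theorems for Wolfe-type searches.

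These theorems give no bound on the work. Neumaier, Kimiaei and Azmi [5] obtained $O(\varepsilon^{-2})$ and $O(\log(1/\varepsilon))$ evaluation bounds for a different conjugate gradient method. On the negative side, Das Gupta et al. [6] showed that the PRP and Fletcher-Reeves methods with exact searches have worst cases similar to or worse than steepest descent. Rejected trials are counted in the analysis of nonsmooth BFGS by Lewis and Overton [7], and Chen [8] constructed nonsmooth examples whose linear convergence factors in this count approach 1. The slow behavior in [6, 8] is still linear on each fixed problem.

We show that the method of [1] can exceed every prescribed evaluation bound on a single problem.

1. For all parameters with $u_1>0$, this happens on a strongly convex function of one variable, at every small tolerance (Theorem 3.1).
2. If also $u<2(1-\mu)$, where $\mu$ is the Armijo parameter, it happens on a $C^\infty$ strongly convex function from every nonoptimal starting point near the minimizer, along a sequence of tolerances (Theorem 3.2).
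3. If $u_1>0$, $u=1$, $\mu<1/2$ and $2\rho(1-\mu)\le1$, where $\rho$ is the backtracking factor, it happens on quadratics in two variables, from a suitable starting point and along a sequence of tolerances. The bad quadratics are residual in an open set of nearly perfectly conditioned ones (Theorem 4.1).

The third statement is the main result. A quadratic leaves no freedom to adjust the function along the run, so infinitely many expensive line searches have to come from the dynamics of the method. We know of no earlier result of this kind for a conjugate gradient method.

Arithmetic is exact throughout, and the following assumption is in force.

**Assumption 1.1.** The function $f$ is bounded below, and $g$ is $L$-Lipschitz on $\mathbb R^n$.

The symbol $\Phi$ always denotes a nonincreasing function $(0,\infty)\to(0,\infty)$. It may grow arbitrarily fast as $\varepsilon\to0$.

Section 2 states the method and proves upper bounds. Sections 3 and 4 give the lower bounds in one variable and on quadratics. Section 5 concludes the paper.

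## 2. The method and its cost

Put

$$\delta_k=-g_k^\top d_k,\qquad D_k=u_1\|g_k\|^2+u_2\delta_k,\qquad q_k=\frac{\delta_k}{\|g_k\|^2},\qquad \Lambda_k=\frac{D_k}{\delta_k}=\frac{u_1}{q_k}+u_2 .$$

**Algorithm 2.1** (Sun and Liu [1]).

*Step 0.* Fix $u_1,u_2$ as in (1.2), $c>0$, $\rho,\mu\in(0,1)$, $\varepsilon>0$ and $x_1$. Put $d_1=-g_1$ and $k=1$.

*Step 1.* Stop if $\|g_k\|\le\varepsilon$.

*Step 2.* For $t=c,c\rho,c\rho^2,\dots$ form

$$\alpha=\frac{tD_k}{\|d_k\|^2},\quad x^+=x_k+\alpha d_k,\quad g^+=g(x^+),\quad d^+=-g^++\frac{g^{+\top}(g^+-g_k)}{D_k}d_k,$$

and accept the first value $t=t_k=c\rho^{j_k}$ for which

$$f(x^+)\le f(x_k)-\mu\alpha\delta_k-c\mu\alpha^2\|d_k\|^2, \tag{2.1}$$

$$g^{+\top}d^+<0. \tag{2.2}$$

*Step 3.* Put $x_{k+1}=x^+$ and $d_{k+1}=d^+$, increase $k$ by one, and return to Step 1.

Let $K(\varepsilon)$ be the number of iterations performed, and let $N(\varepsilon)=\sum_{k\le K(\varepsilon)}(j_k+1)$ be the number of trials. Each trial costs at least one evaluation of $f$ or $g$, and at most one of each.

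**Lemma 2.1.** *Step 2 is well defined, $\|d_k+g_k\|\le cL\|g_k\|$, and $t_k\Lambda_k\ge a_0$, where $a_0>0$ depends only on $L$ and the parameters. If $f$ is convex, then $t_k\Lambda_k\le1/(c\mu)$. In particular, if $f$ is convex and $u_1>0$, then*

$$\rho^{j_k}\le\frac{q_k}{c^2\mu u_1}. \tag{2.3}$$

*Proof.* Every trial satisfies $\|d^++g^+\|\le tL\|g^+\|$. This gives the bound on $d_k+g_k$, and hence $q_k\le1+cL$ and $\Lambda_k\ge u/(1+cL)$.

Note that $\alpha\|d_k\|^2=t\Lambda_k\delta_k$. If $t\Lambda_k\le(1-\mu)/(L+c\mu)$, the Lipschitz condition gives (2.1) and $g^{+\top}d_k<0$, so $g^+\ne0$. If also $t<1/L$, then (2.2) holds. Therefore

$$t_k\ge\min\Big\{c,\ \frac\rho L,\ \frac{\rho(1-\mu)}{(L+c\mu)\Lambda_k}\Big\},$$

which yields $a_0$. For convex $f$, insert $f(x^+)\ge f(x_k)-\alpha\delta_k$ into (2.1). □

**Theorem 2.1.** *For all parameters, $K(\varepsilon)=O(\varepsilon^{-2})$, and $K(\varepsilon)=O(\log(1/\varepsilon))$ if $f$ is strongly convex. The same bounds hold for $N(\varepsilon)$ if $u_1=0$, or if $Lc<1$, or if (2.2) is replaced by (1.3).*

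*Proof.* Let $\ell_k=\|x_{k+1}-x_k\|$. By Lemma 2.1, $\ell_k\ge a_0\delta_k/\|d_k\|$. Consequently

$$|g_{k+1}^\top d_k|\le(a_0^{-1}+L)\ell_k\|d_k\|,\qquad \delta_{k+1}\le a_0^{-1}(1+cL)\ell_{k+1}\|g_{k+1}\|.$$

Also $|\beta_{k+1}|\,\|d_k\|\le cL\|g_{k+1}\|$. The identity $\|g_{k+1}\|^2=\delta_{k+1}+\beta_{k+1}g_{k+1}^\top d_k$ now gives $\|g_{k+1}\|=O(\ell_k+\ell_{k+1})$. By (2.1), there is a constant $C$ with

$$\|g_{k+1}\|^2\le C\big(f(x_k)-f(x_{k+2})\big).$$

Summation proves the first bound. If $f$ is strongly convex, the left side is at least a constant multiple of $f(x_{k+2})-\min f$, and linear convergence follows.

With the test (1.3), Lemma 2.1 and this argument remain valid after replacing the condition $t<1/L$ by $t<(1-\sigma)/L$. In the three listed cases we have $\Lambda_k=u_2$, $q_k\ge1-Lc$ and $q_k\ge\sigma$, respectively. So $\Lambda_k$ is bounded, and then $j_k$ is bounded by Lemma 2.1. □

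**Remark 2.1.** One can also keep (2.2) and start the search at $t=c\min\{1,1/\Lambda_k\}$. The proof of Lemma 2.1 still bounds $t_k\Lambda_k$ from below. The number of trials per iteration is then bounded, and $N(\varepsilon)$ obeys the bounds of Theorem 2.1.

## 3. Lower bounds in one variable

For $n=1$ we have $d_k=-q_kg_k$, and a trial gives

$$x^+=x_k-t\Lambda_kg_k,\qquad d^+=-q^+g^+,\qquad q^+=1-\frac{1-g^+/g_k}{\Lambda_k}. \tag{3.1}$$

The test (2.2) says that $q^+>0$ and $g^+\ne0$. Our first construction prescribes a run and then interpolates, as in Cartis, Gould and Toint [9].

**Theorem 3.1.** *Let $u_1>0$, and let the other parameters be arbitrary. For every $\Phi$ there are a strongly convex $f:\mathbb R\to\mathbb R$ with Lipschitz derivative and a point $x_1$ such that $N(\varepsilon)\ge\Phi(\varepsilon)$ for all small $\varepsilon$. The Lipschitz and strong convexity constants can be chosen independently of $\Phi$.*

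*Proof.* Take $\bar q\in(0,1)$ slightly larger than $\max\{0,1-1/u\}$. Then

$$\lambda_1:=1-u(1-\bar q)\in(0,1),\qquad \lambda_2:=1-u_1/\bar q-u_2<0,$$

and $\lambda_1<\mu$ if $u\ge1$. Let $\theta>0$ be small, and let $\eta_i\in(0,\theta]$, $i\ge0$, be arbitrary. The constants in $O(\theta)$ below are independent of $\theta$ and of the $\eta_i$.

*The run.* Prescribe

$$q_1=1,\qquad g_{3i+1}=\theta^{3i},\qquad q_{3i+2}=\bar q,\qquad q_{3i+3}=\eta_i,$$

and determine the remaining $g_k$ and $q_k$ from the last formula in (3.1). By induction, $0<q_k\le1$ and

$$q_{3i+1}=1-O(\theta),\qquad \frac{g_{3i+2}}{g_{3i+1}}=\lambda_1+O(\theta),\qquad \frac{g_{3i+3}}{g_{3i+2}}=\lambda_2+O(\theta).$$

For $k=3i+l$ with $l\in\{1,2,3\}$, choose $t_k=c\rho^{j_k}$ with $\rho\theta^l<t_k\Lambda_k\le\theta^l$. This is possible when $\theta\le cu$. Then $t_k\Lambda_k|g_k|$ has exact order $\theta^k$. Define

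$$x_k=\sum_{j\ge k}t_j\Lambda_jg_j=(1+O(\theta))\,t_k\Lambda_kg_k,\qquad f_k=\nu_kg_kx_k .$$

Here $\nu_k$ is a fixed number in $(\mu,\min\{1,\mu/\rho\})$, with one exception. If $u<1$ and $k\equiv1\pmod 3$, it is a fixed number in $(\max\{\mu,\lambda_1\},1)$.

*The function.* Let $x_k$ and $x_{k'}$, $k<k'$, be successive points on the same side of $0$. The ratio $g_{k'}/g_k$ is $\lambda_1+O(\theta)$ if $k\equiv1\pmod3$, and $O(\theta)$ otherwise. Moreover

$$\frac{f_k-f_{k'}}{x_k-x_{k'}}=(\nu_k+O(\theta))g_k=(1-s)g_{k'}+sg_k,$$

where $s$ stays in a compact subinterval of $(0,1)$.

The broken line through $(0,0)$, $(1-s,s)$ and $(1,1)$ has mean value $s$ on $[0,1]$. Define $f'$ between $x_{k'}$ and $x_k$ as its affine copy with end values $g_{k'}$ and $g_k$. The slopes are comparable to $g_k/x_k$, so they lie between positive constants independent of $k$ and of the $\eta_i$. Put $f'(0)=0$, continue $f'$ with slope 1 beyond the outermost points, and let $f(x)=\int_0^xf'$. Then $f$ is strongly convex, $f'$ is Lipschitz, $f\ge0$, and $f(x_k)=f_k$.

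*The line searches.* The trial $t_k$ satisfies (2.2). It lowers $f$ by $(\nu_k+O(\theta))g_kx_k$, whereas (2.1) requires $(\mu+O(\theta))g_kx_k$. So it passes both tests.

A trial $t\ge t_k/\rho$ would have to lower $f$ by at least $(\mu/\rho+O(\theta))g_kx_k$. Outside the exceptional case this exceeds $f_k$, so the trial fails. In the exceptional case, $\Lambda_k<1$ and $g^+/g_k<0$, so $q^+<0$ and the trial again fails. Hence the algorithm follows the prescribed run.

Finally, there is $a>0$, independent of the $\eta_i$, with $|g_k|\ge a\theta^{3i}$ for $k\le3i+3$. By (2.3) we can choose $\eta_i$ so that $j_{3i+3}\ge\Phi(a\theta^{3i+3})$. Then $N(\varepsilon)\ge\Phi(\varepsilon)$ whenever $a\theta^{3i+3}\le\varepsilon<a\theta^{3i}$. □

**Corollary 3.1.** *Fix the parameters. There is a $\Phi$ such that $N(\varepsilon)=O(\Phi(\varepsilon))$ for every strongly convex $f$ with Lipschitz gradient and every $x_1$, with a constant that may depend on both, if and only if $u_1=0$.*

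*Proof.* Use Theorem 2.1, and apply Theorem 3.1 to $\Phi(\varepsilon)/\varepsilon$. □

The next result shows that the starting point need not be special.

**Theorem 3.2.** *Let $u_1>0$ and $u<2(1-\mu)$. For every $\Phi$ there is a strongly convex $f\in C^\infty(\mathbb R)$, minimized at $0$ and with $\sup f''/\inf f''$ arbitrarily close to 1, with the following property. For every $x_1$ with $0<|x_1|\le1$, the inequality $N(\varepsilon)\ge\Phi(\varepsilon)$ holds along a sequence $\varepsilon\to0$.*

*Proof.* Fix $\tau=c\rho^J$ with $u(1/2+c\mu\tau)<1-\mu$, and fix $a>1$ with $a^{-2}>|1-u|$. Let $\Theta(y)=\min\{y,\rho^{\Phi(y^2)}\}$, and let $\psi_0>0$ be small. Take a smooth nondecreasing function $\psi$, flat at $0$, with $0<\psi\le\psi_0$ on $(0,\infty)$ and

$$\psi(s)\le\psi_0\,\Theta\big(s\psi(as)\big),\qquad 0<s\le1. \tag{3.2}$$

To construct it, put $s_i=a^{-i/2}$ and set $\psi=\psi_0$ on $[s_{-1},\infty)$. For $i\ge0$ set

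$$\psi(s_i)=\min\{e^{-i^2},\ \psi_0\Theta(s_{i+1}\psi(s_{i-1}))\},$$

and join these values by rescaled copies of a fixed smooth step.

Define $f$ by $f(0)=f'(0)=0$ and $f''(x)=(1-\psi(|x|))/\tau$. Since $f$ is even, $|x_k|$ and $|g_k|$ decrease. By (3.1),

$$q^+=1-(t/\tau)(1-\bar\psi),$$

where $\bar\psi$ is the mean of $\psi(|x|)$ between $x_k$ and $x^+$. The positive constants $C_i$ below are independent of $\psi$. We prove by induction that

$$C_1\psi(a|x_k|)\le1-q_k\le C_2\psi_0\qquad\text{for odd }k\ge3. \tag{3.3}$$

Let $k=1$, or let $k\ge 3$ be odd and satisfy (3.3). Then $\Lambda_k=u+O(\psi_0)$. Trials with $t\ge\tau/\rho$ have $q^+<0$. The trial $t=\tau$ satisfies (2.1), and

$$q^+=\bar\psi,\qquad g^+/g_k=1-\Lambda_k+\Lambda_k\bar\psi=1-u+O(\psi_0).$$

Thus $|x^+|\le|x_k|/a^2$, and $C_3\psi(|x_k|/a)\le\bar\psi\le\psi(|x_k|)$. For $k=1$ we see that $g^+\ne0$. For $k\ge3$ we have

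$$|g^+/g_k|\ge C_4\psi(a|x_k|). \tag{3.4}$$

This is clear if $u\ne1$. If $u=1$, it follows from $\Lambda_k-1\ge u_1(1-q_k)$, from (3.3), and from $\bar\psi\le\psi_0\psi(a|x_k|)$.

Hence $t_k=\tau$ and $q_{k+1}=\bar\psi$. By Lemma 2.1 with $L=1/\tau$, the number $t_{k+1}$ is comparable to $q_{k+1}$, and therefore so is $1-q_{k+2}$. As $a|x_{k+2}|\le|x_k|/a$, this proves (3.3) for $k+2$.

For odd $k$ put $y_k=|x_k|\psi(a|x_k|)$, which tends to $0$. For large odd $k$, (3.4) gives $|g_{k+1}|>y_k^2$, while (3.2) gives $q_{k+1}\le\psi_0\rho^{\Phi(y_k^2)}$. If $\psi_0\le c^2\mu u_1$, then (2.3) yields $N(y_k^2)\ge j_{k+1}\ge\Phi(y_k^2)$. □

## 4. Lower bound on quadratics

In this section we assume

$$u_1>0,\qquad u_1+u_2=1,\qquad \mu<\tfrac12,\qquad 2\rho(1-\mu)\le1. \tag{4.1}$$

The constant $c$ is arbitrary, and the last condition is automatic for $\rho\le1/2$. The values $c=1$, $u_1=0.3$, $u_2=0.7$, $\rho=0.5$, $\mu=0.4$ used in [1] satisfy (4.1).

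We first reduce two iterations to a planar map and describe a family of its orbits by sequences of signs. We then choose the signs so that $q_k$ nearly vanishes, and make it as small as we like by a slight change of one eigenvalue.

Fix $\tau=c\rho^J$, $J\ge0$, so small that

$$\Gamma_0:=\frac{2(1-\mu)}{1+2c\mu\tau}\in(1,1/\rho).$$

For $s>0$ and small $r>0$, let

$$f(x)=\frac{x^\top Ax}{2\tau},\qquad A=\operatorname{diag}(1+r,\ 1+r-rs).$$

Omitting the index $k$, the trial $t=\tau w$ gives

$$g^+=g+\frac{wD}{\|d\|^2}Ad,\qquad d^+=-g^++w\frac{g^{+\top}Ad}{\|d\|^2}d, \tag{4.2}$$

and (2.1) is equivalent to

$$wD\Big(\frac{d^\top Ad}{2\|d\|^2}+c\mu\tau\Big)\le(1-\mu)\delta. \tag{4.3}$$

Multiplying $(g,d)$ by a nonzero scalar affects neither test.

Write $[y_1,y_2]$ for the vector $(y_1,\sqrt r\,y_2)^\top$. We say that $(g,d)$ is in *state* $(b,m)$ if, up to a common nonzero factor,

$$g=[1,b+m],\qquad d=-g+\frac{g^\top Ae}{\|e\|^2}e,\qquad\text{where } e=[1,b]. \tag{4.4}$$

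This is the situation after a step with $w=1$ along a direction parallel to $e$. With the normalization (4.4), put $Q(b,m)=-g^\top d/r$.

**Lemma 4.1.** *Let $(b,m,W,s)$ range over a compact set on which $m\ne0$ and $W\ge0$, and let $r$ be small. Starting from state $(b,m)$, apply (4.2) with $w=rW/u_1$ and then with $w=1$. The result is a state $(b',m')$, and*

$$b'=b+m-\frac Wm+O(r),\qquad m'=-sb'-\frac W{u_1}\Big(b'-b-\frac1m\Big)+O(r). \tag{4.5}$$

*Also $Q=m^2-1+O(r)$. The remainders are $O(r)$ in the $C^1$ norm. The two steps multiply $\|g\|$ by $1+O(r)$ and by $r+O(r^2)$.*

*There is a continuous function $\Gamma=\Gamma_0+O(r)$ with the following property. If $rW/u_1$ is a power of $\rho$, if*

$$\rho\,\Gamma Q(b,m)<W<\Gamma Q(b,m), \tag{4.6}$$

*and if $Q(b',m')>0$, then Algorithm 2.1 takes exactly these two steps. If $W=0$ and $Q(b',m')>0$, the second step is the first iteration of the algorithm started with $g_1=[1,b+m]$.*

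*Proof.* Each remainder $O(r^j)$ below is $r^j$ times a rational function that is regular at $r=0$ when $m\ne0$. This gives the $C^1$ assertions.

We have $g^\top Ae/\|e\|^2=1+r(1+bm)+O(r^2)$. Hence

$$d=[\,r(1+bm)+O(r^2),\ -m+O(r)\,],$$

$$\|d\|^2=rm^2+O(r^2),\qquad \delta=r(m^2-1)+O(r^2),\qquad D=u_1+O(r).$$

For $w=rW/u_1$ we get $wD/\|d\|^2=W/m^2+O(r)$. So the first step produces

$$\tilde g=[\,1+O(r),\ b+m-W/m+O(r)\,].$$

Both $\tilde g^\top d$ and $\tilde g^\top Ad$ equal $r(W+1-m^2)+O(r^2)$. Thus

$$\tilde d=-\tilde g+\tilde\beta d,\qquad \tilde\beta=r\,\frac{W(W+1-m^2)}{u_1m^2}+O(r^2).$$

Since $\tilde d$ is parallel to $[1,b']$, the first formula in (4.5) follows.

Next, $\tilde\beta\,\tilde g^\top d=O(r^2)$ and $\tilde\beta^2\|d\|^2=O(r^3)$. Because $u_1+u_2=1$, the quantities $\tilde\delta$, $\tilde D$ and $\|\tilde d\|^2$ all equal $\|\tilde g\|^2+O(r^2)$. The second step therefore produces

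$$\tilde g+(1+O(r^2))A\tilde d=-r\Big[\,1+O(r),\ (1-s)b'+\frac{W(W+1-m^2)}{u_1m}+O(r)\Big].$$

This vector is parallel to $[1,b'+m']$, which gives the second formula in (4.5). The assertions about $\|g\|$ also follow.

At the first step, (4.3) reads $u_1w/r\le\Gamma Q$ with $\Gamma=\Gamma_0+O(r)$. Under (4.6), $rW/u_1$ is the largest power of $\rho$ that satisfies it, and (2.2) holds since $\tilde\delta>0$. At the second step, (4.3) reads $w\le\Gamma_0+O(r)$. The largest power of $\rho$ that satisfies it is $1$, and (2.2) then means $Q(b',m')>0$. Finally, $W=0$ gives $\tilde g=g$ and $\tilde d=-g$ exactly. □

We now specify the quadratics. Take a large integer $i_1$, put $M=\rho^{-i_1/2}$, and let

$$U=\Big\{(p,z):\ 2u_1M<p<2.02\,u_1M,\quad |z-1|<\frac1{4p}\Big\}.$$

Then take a much larger integer $i_2$. For $(p,z)\in U$ set

$$P=Mp,\qquad s=zP,\qquad r=\frac{u_1\rho^{i_2}}{p^2},\qquad \lambda=\frac{p^2}{p^2+u_1s}\in(0.66,\,0.67). \tag{4.7}$$

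Both $rp^2/u_1$ and $rP^2/u_1$ are powers of $\rho$, and $P$ has order $p^2$. The constants in $O(p^{-1})$ and $O(p^{-2})$, and constants called $C$, will depend only on the parameters of the algorithm. Those in $O(r)$ may depend on $M$. We take $i_2$ so large that all $O(r)$ terms are at most $p^{-2}$ in the $C^1$ norm.

A *code* is an infinite sequence $(\omega_k)_{k\ge0}$ of the letters $+,-,\mathsf S,\mathsf T$, made of consecutive blocks. Each block consists of $\mathsf{ST}$ followed by at least three signs. There may be a last, infinite block. Each letter $\mathsf S$ carries a number $W_k\in[0,1]$, regarded as part of the code, and $W_0=0$. The letters $\mathsf S$ with $k>0$ will mark the expensive line searches.

We attach the following data to the letters. In formulas, a sign counts as $\pm1$ and $\mathsf S$ counts as $0$.

| $\omega_k$ | $W_k$ | $\bar m_k$ | $\lambda_k$ | $\gamma_k$ |
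|---|---|---|---|---|
| $\pm$ | $p^2$ | $\pm p$ | $\lambda$ | $\lambda(\omega_k-u_1\omega_{k+1})/p$ |
| $\mathsf S$ | given in $[0,1]$ | $0$ | $0$ | $1/z$ |
| $\mathsf T$ | $P^2$ | $-P$ | $1$ | $0$ |

Define $\bar b_0=0$ and $\bar b_{k+1}=\lambda_k\bar b_k+\gamma_k$. The next lemma finds an orbit near this sequence. Continuing orbits from symbolic data in this way is the idea of the anti-integrable limit of Aubry and Abramovici [10].

**Lemma 4.2.** *To each code and each $(p,z)\in U$ one can assign states $(b_k,m_k)$, $k\ge0$, such that the map of Lemma 4.1 with $W=W_k$ sends $(b_k,m_k)$ to $(b_{k+1},m_{k+1})$. With $Q_k=Q(b_k,m_k)$, they have the following properties.*

(i) *The difference $b_k-\bar b_k$ and its Lipschitz constant in $z$ are $O(p^{-2})$.*

(ii) *Each state depends continuously on $(p,z)$ and on the numbers carried by the letters $\mathsf S$. The change in a fixed state caused by altering the code beyond index $j$ tends to zero uniformly as $j\to\infty$.*

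(iii) *If two codes agree from index $k$ on, then for the same $(p,z)$ the differences $\Delta_j$ of their values $b_j$ satisfy*

$$|\Delta_{j+1}-\lambda_j\Delta_j|\le Cp^{-2}|\Delta_j|,\qquad j\ge k.$$

(iv) *Condition (4.6) holds whenever $\omega_k\ne\mathsf S$. If $\omega_k=\mathsf S$ and $W_k=0$, then $Q_k=(b_{k+1}-b_k)^2-1+O(r)$, with a $C^1$ remainder in $(b_k,b_{k+1},z)$.*

*Proof.* Put $\xi_k=b_{k+1}-b_k$. We work in the convex set of sequences with $|b_k|\le2$ for all $k$ and $\xi_k\ge1/2$ at each $\mathsf S$. We have $|\bar b_k|\le1+O(p^{-1})$. At each $\mathsf S$ we also have $|\bar b_k|\le0.67^3+O(p^{-1})$ and $\bar b_{k+1}=1/z$. So the set contains the ball of radius $1/20$ about $\bar b$ in the supremum norm.

Without its remainder, the first equation in (4.5) has the solution

$$m_k=\frac{\xi_k}2\pm\sqrt{W_k+\frac{\xi_k^2}4}.$$

We take the upper sign for the letters $+,\mathsf S$ and the lower sign for $-,\mathsf T$. Then $|m_k|\ge1/2$, and $m_k-\bar m_k$ and its derivative in $\xi_k$ are bounded by absolute constants. The derivative of $m-W/m$ in $m$ is at least 1. By the implicit function theorem, the exact equation therefore defines $m_k$ as a function of $b_k,b_{k+1}$ and the parameters, within $O(r)$ of this expression in $C^1$. This implies (iv), since $Q_k/W_k=1+O(p^{-1})$ when $\omega_k\ne\mathsf S$.

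Using $W_k/m_k=m_k-\xi_k+O(r)$, the second equation in (4.5) becomes

$$(W_k+u_1s)\,b_{k+1}=W_kb_k+m_k-\xi_k-u_1m_{k+1}+O(r).$$

Divide by $W_k+u_1s\ge p^2/3$ and consult the table. In all three cases we obtain

$$b_{k+1}=\lambda_kb_k+\gamma_k+E_k(b_k,b_{k+1},b_{k+2}). \tag{4.8}$$

Here $E_k$ and its first derivatives in the $b$'s and in $z$ are $O(p^{-2})$. It depends on the code only through positions $k$ and $k+1$.

With $b_0=0$, the system (4.8) is the fixed point equation

$$b=\bar b+\mathcal LE(b),\qquad (\mathcal LE)_k=\sum_{j<k}\lambda_{j+1}\cdots\lambda_{k-1}E_j.$$

Every $\mathsf T$ follows an $\mathsf S$, so $\|\mathcal L\|\le1+(1-\lambda)^{-1}<5$. The right side is therefore a contraction of the ball above, with constant $O(p^{-2})$. Its fixed point defines the states.

The $z$-derivatives of $\mathcal L$ and $\bar b$ are uniformly bounded, because $\sum j\lambda^{j-1}$ is. This gives (i). The successive approximations from $\bar b$ converge uniformly, and the $k$th entry of the $j$th approximation involves the code only up to position $k+j$. This gives (ii).

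For (iii), let $j\ge k$ and $\Delta_j^*=\sup_{i\ge j}|\Delta_i|$. Subtracting the two copies of (4.8) gives

$$|\Delta_{i+1}-\lambda_i\Delta_i|\le Cp^{-2}\Delta_j^*,\qquad i\ge j.$$

Hence $\Delta_j^*\le|\Delta_j|+5Cp^{-2}\Delta_j^*$. So $\Delta_j^*\le2|\Delta_j|$, and (iii) follows. □

The next lemma is the key step. It rests on the fact that the sums $\sum\pm\lambda^j$ fill an interval, with overlaps, when $1/2<\lambda<1$. The same overlap underlies the fat baker's transformation [11] and the blenders of Bonatti and Díaz [12].

**Lemma 4.3.** *Let $\pi$ be a finite initial piece of a code, ending in a sign. Let $\zeta>0$ and $\{p\}\times[z_0-\zeta,z_0+\zeta]\subset U$. Then there is a word $v$ of at least three signs with the following property. Consider the code*

$$\pi\,v\,\mathsf{ST}+++\cdots,$$

*let $n$ be the position of the displayed $\mathsf S$, and put $W_n=0$. Then $Q_n>0$ at $z=z_0-\zeta$ and $Q_n<0$ at $z=z_0+\zeta$.*

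*Proof.* Let $v$ have length $\ell$, which will be large. For $n-\ell\le k\le n$, the recursion for $\bar b$ gives

$$\bar b_k=\lambda^{k-n+\ell}B-\frac{u_1\lambda\omega_k}p+\frac{1-u_1\lambda}p\sum_{j=n-\ell}^{k-1}\lambda^{k-j}\omega_j. \tag{4.9}$$

Here $B$ is independent of $v$, and $B$ and $\partial B/\partial z$ are bounded.

For large $\ell$, both $\bar b_n$ and $\partial\bar b_n/\partial z$ are $O(p^{-1})$, whereas $\bar b_{n+1}=1/z$. By Lemma 4.2(i) and (iv), for every $v$ we have $b_{n+1}-b_n=1+O(p^{-1})$ and

$$Q_n(z')-Q_n(z)\le-(z'-z)\qquad\text{for } z'>z. \tag{4.10}$$

It therefore suffices to find $v$ with $|Q_n(z_0)|<\zeta$. From now on $z=z_0$.

We have $(1-u_1\lambda)\lambda/(1-\lambda)>0.64$ and $|1/z_0-1|<0.3/p$. For large $\ell$, (4.9) gives $\bar b_n<-0.6/p$ when all signs of $v$ are $-$, and $\bar b_n>0.6/p$ when all are $+$. Thus $Q_n>0$ for the first word and $Q_n<0$ for the second.

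Pass from the first word to the second by binary counting, with the earliest letter as the least significant digit. Each move has the form

$$\underbrace{+\cdots+}_{j}\,-\,v'\ \longmapsto\ \underbrace{-\cdots-}_{j}\,+\,v'.$$

Let $k\le n$ be the position just after the altered letters. The two codes agree from $k$ on. Let $\Delta$ denote the new value of $b$ minus the old one. By Lemma 4.2(iii), $\Delta_n$ has the sign of $\Delta_k$, and

$$|\Delta_n|\le0.7^{\,n-k}|\Delta_k|,\qquad |\Delta_{n+1}|\le Cp^{-2}|\Delta_n|.$$

By Lemma 4.2(iv), the move changes $Q_n$ by $-(2+O(p^{-1}))\Delta_n$.

If $j\ge2$, then by (4.9) the move changes $\bar b_k$ by

$$\frac{2\lambda(1-u_1\lambda)}p\,(1-\lambda-\lambda^2-\dots-\lambda^j)<-\frac{0.04}p.$$

Lemma 4.2(i) then gives $\Delta_k<0$, so $Q_n$ increases. If $j\le1$, then $n-k\ge\ell-2$, so $Q_n$ changes by at most $C\,0.7^\ell$.

Thus $Q_n$ passes from a positive to a negative value and never drops by more than $C\,0.7^\ell$ in one move. Some word therefore has $|Q_n(z_0)|\le C\,0.7^\ell$, which is less than $\zeta$ for large $\ell$. □

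We use the Banach-Mazur theorem [13, Theorem 8.33] in the following form. Two players alternately choose nonempty open subsets of $U$, each contained in the preceding one. If the second player can always force the intersection of these sets to lie in a set $G$, then $G$ is residual in $U$. This means that $G$ contains a countable intersection of dense open subsets of $U$. In particular, $G$ is dense in $U$.

**Theorem 4.1.** *Assume (4.1), and let $\eta>0$. There is a nonempty open set $\mathcal U$ of pairs $(h_1,h_2)$, all satisfying $0<h_2<h_1<(1+\eta)h_2$, with the following property. For every $\Phi$ there is a residual set of pairs in $\mathcal U$ for each of which Algorithm 2.1, applied to*

$$f(x)=\tfrac12\,x^\top\operatorname{diag}(h_1,h_2)\,x$$

*from a suitable starting point, satisfies $N(\varepsilon)\ge\Phi(\varepsilon)$ along a sequence $\varepsilon\to0$.*

*Proof.* By (4.7), the map $(p,z)\mapsto\tau^{-1}(1+r,\,1+r-rs)$ is a homeomorphism of $U$ onto an open set $\mathcal U$. For large $i_2$ its points satisfy the stated inequalities. Let $r_0=\inf_Ur>0$.

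Call a letter $\mathsf S$ at a position $n>0$ *valid* if $rW_n/u_1$ is a power of $\rho$ and (4.6) holds there. Suppose that all such letters of a code are valid. By Lemma 4.2(iv), $Q_k>0$ for all $k\ge1$. By Lemma 4.1, the algorithm started at $x_1=\tau A^{-1}[1,b_0+m_0]$ is in state $(b_k,m_k)$ at iteration $2k$. Moreover,

$$t_{2k}=\tau rW_k/u_1,\qquad \|g_i\|>(r_0/2)^k\quad\text{for } i\le2k. \tag{4.11}$$

We describe a strategy for the second player, who builds a code during the game. The piece built so far is called $\pi$, and initially $\pi=\mathsf{ST}+++$.

Suppose that the first player chooses $V$. Take a segment $\{p\}\times[z_0-\zeta,z_0+\zeta]\subset V$, and obtain $v$ and $n$ from Lemma 4.3. Put $\varepsilon_n=(r_0/2)^n$. Replace $W_n=0$ by

$$W_n=u_1\rho^h/r,$$

where $h\ge\Phi(\varepsilon_n)$ is an integer. If $h$ is large enough, then $W_n\le1$ throughout $U$, and by Lemma 4.2(ii) the function $Q_n-W_n$ still changes sign on the segment. At a zero of this function the new letter is valid, because $\rho\Gamma<1<\Gamma$.

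The inequalities (4.6) are strict. By Lemma 4.2(ii), the letter remains valid on a nonempty open set $V'\subset V$, for all codes that begin with $\pi\,v\,\mathsf{ST}$ followed by sufficiently many signs $+$. The second player chooses $V'$ and takes this longer piece as the new $\pi$.

A complete play defines a code with infinitely many letters $\mathsf S$. At any point of the intersection of the chosen sets, all of them after the initial one are valid. For each of their positions $n$, (4.11) shows that iteration $2n$ is performed when the tolerance is $\varepsilon_n$, and that $j_{2n}=J+h\ge\Phi(\varepsilon_n)$. Since $\varepsilon_n\to0$, the Banach-Mazur theorem completes the proof. □

**Remark 4.1.** On these runs, $\|g_k\|$ is multiplied by about $r\ll1$ every two iterations, so the convergence is very fast when only iterations are counted. With the test (1.3), the same quadratics need $O(\log(1/\varepsilon))$ evaluations from every starting point, by Theorem 2.1.

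**Remark 4.2.** The dimension in Theorem 4.1 is the least possible. For a quadratic in one variable with $f''=h>0$, (3.1) gives $q_{k+1}=1-c\rho^{j_k}h$. The positive numbers of this form are bounded away from zero, so $j_k$ is bounded by Lemma 2.1.

## 5. Conclusion

Under Assumption 1.1, the convergence theorem of Sun and Liu can be strengthened to the usual iteration bounds for all parameters. Without a restriction on $Lc$, it can be strengthened to an evaluation bound exactly when $u_1=0$. Under (4.1), no evaluation bound holds even on nearly perfectly conditioned quadratics in the plane. The cause is the combination of a pure descent test with a first trial step that does not shrink with $|g_k^\top d_k|$. Changing either feature restores the usual bounds (Theorem 2.1 and Remark 2.1).

The quadratic theorem concerns suitably chosen starting points and a sequence of tolerances. We have not determined the cost on quadratics from almost every starting point, or for parameters with $u_1>0$ outside (4.1).
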